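# Robust deployment of virtual network functions against distributed denial of service attacks: $\Sigma_2^p$-completeness and approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** An operator who does not know how a distributed denial of service attack will be routed must place filtering virtual network functions (VNFs) so that every possible routing is stopped. Gicquel, Vanier and Papadimitriou modeled this task as a robust optimization problem and proved NP-hardness for an explicit list of routings. We prove that their model, with its polyhedral uncertainty set, is $\Sigma_2^p$-complete, even with one VNF type and unlimited computing resources. For the model with resource limits on $N$ nodes, we then study randomized algorithms that run in expected polynomial time with an NP oracle. With one VNF type, such an algorithm achieves the ratio $1+\varepsilon\sqrt N$ for any fixed $\varepsilon>0$, whereas the ratio $N^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard. With two or more types, the corresponding bounds are $1+\varepsilon N$ and $N^{1-\varepsilon}$. Both exponents are thus optimal unless the polynomial hierarchy collapses. The algorithms rest on a compression lemma: if the merge of several placements, each using at most $k$ nodes, is infeasible, then one set of at most $k$ nodes certifies that all of them are infeasible.

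**Keywords:** Cybersecurity, Network function virtualization, Robust optimization, Adversarial approach, Polynomial hierarchy, Approximation algorithms.

## 1 Introduction

A distributed denial of service (DDoS) attack floods a target with traffic sent from many machines. Network function virtualization allows an operator to respond by starting software filters on the servers of its network. Each filter has a cost and removes a bounded amount of traffic, and each server can host only a limited number of filters. In a sliced 5G network, routing is moreover decided by the customer. The operator must therefore protect the target against every routing that the link bandwidths permit.

Gicquel et al. (2022) formalized this task as the robust virtual network function deployment problem, RVNFD. They solved it by an adversarial approach, which alternates between two mixed-integer linear programs. Their complexity result (Proposition 2 of their paper) is that the problem is NP-hard. Its proof replaces the polytope of routings by an explicit list, and this variant belongs to NP. The complexity of the polyhedral model was thus left undetermined. In particular, NP-hardness does not say whether a compact integer program exists, or whether polynomially many calls to an integer programming solver suffice to find a good placement.

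The present work addresses these questions. We call *oracle algorithm* a randomized algorithm which has access to an NP oracle, always returns a correct answer, and runs in expected polynomial time. This notion covers decomposition methods that solve polynomially many integer programs of polynomial size. Let $N$ be the number of nodes.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$.*

1. *The decision version of RVNFD is $\Sigma_2^p$-complete, even with one VNF type, no limit on the computing resources, and data written in unary.*
2. *With one VNF type, RVNFD is $\Sigma_2^p$-hard to approximate within $N^{1/2-\varepsilon}$, and an oracle algorithm approximates it within $1+\varepsilon\sqrt N$.*
3. *With two VNF types, RVNFD is $\Sigma_2^p$-hard to approximate within $N^{1-\varepsilon}$. With any number of types, an oracle algorithm approximates it within $\lceil\varepsilon\sigma\rceil\le 1+\varepsilon N$, where $\sigma$ is the number of nodes used by an optimal placement.*
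4. *With one VNF type and no oracle, feasible instances can be approximated within $N$ in polynomial time, but not within $N^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$.*

*The lower bounds in 2–4 hold on feasible instances with one attack, one computing resource, room for one VNF per node, and an acyclic network whose paths have at most three links.*

We also prove two complements. The exact adversarial approach needs more than $2^{N/2-2}$ iterations on a family of trees, with no complexity assumption. With one VNF type and unlimited computing resources, the ratio $1+\sqrt N$ is attainable in polynomial time.

Section 2 discusses earlier work. Section 3 presents the model and proves the hardness results. Section 4 develops the algorithms, and Section 5 concludes.

## 2 Related works

### 2.1 Placement of filtering functions and flow games

Haddad-Vanier et al. (2019) proposed an integer program of exponential size and a bilevel model for placing VNFs against DDoS attacks. The closest work to ours is Gicquel et al. (2022), whose model we use. We know of no stronger hardness result for this model than theirs, and of no approximation guarantee.

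The filtering constraints resemble the core constraints of the flow games of Kalai and Zemel (1982), where a minimum cut yields a core allocation. We use this allocation in Section 4.4. Fang et al. (2002) proved that testing membership in the core of a flow game is coNP-complete; see also Gangam et al. (2024). Those results concern checking a given allocation, whereas RVNFD asks for a cheapest one under integrality and capacity constraints.

### 2.2 Robust optimization and the polynomial hierarchy

Grüne et al. (2026) give general completeness theorems for interdiction and adjustable robust versions of NP-complete problems. Poss et al. (2026) classify robust linear and integer programs. In their classification, static robust integer programming with a fixed uncertainty set is NP-complete if this set is a polyhedron, and $\Sigma_2^p$-complete if it consists of the integer points of a polyhedron. Neither statement settles RVNFD, whose uncertainty set is a flow polytope but whose constraints depend on the support of the flow.

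### 2.3 Approximation at the second level

Umans (1999) obtained polynomial inapproximability factors for $\Sigma_2^p$ minimization problems on circuits and formulas, and Ta-Shma et al. (2007) strengthened them. Their gap theorem, Lemma 3 below, is the starting point of our lower bounds in parts 2 and 3 of Theorem 1. Dick and Umans (2009) proved a square-root threshold, with a matching oracle algorithm, for a variant of DNF minimization. Part 2 is a result of the same form.

Our algorithm repeatedly samples from the candidates that have not yet been eliminated. This scheme is due to Bshouty et al. (1996). It was used for approximation by Umans (2006), and by Cai (2007) to prove $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. The new ingredients here are the network of Lemma 2 and the compression argument of Lemma 4, which makes the sampling scheme applicable to RVNFD.

## 3 Problem description and mathematical modeling

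### 3.1 Problem definition

The network is a digraph $\mathcal G=(\mathcal N,\mathcal L)$ with $N$ nodes, a target $t$ and link bandwidths $b_l$. We write $\mathcal N'=\mathcal N\setminus\{t\}$. Each attack $a\in\mathcal A$ has a source $s^a\in\mathcal N'$ and a volume $F^a$, and $\mathcal P^a$ is the set of paths from $s^a$ to $t$. We assume that at least one such path exists, since otherwise no VNF is needed.

There are $V$ types of VNF. One VNF of type $v$ costs $K^v$, filters $\phi^v$ units of traffic and consumes $k^{rv}$ units of each computing resource $r$. Node $n$ offers $Cap_n^r$ units of resource $r$. Consumptions and capacities are nonnegative integers, and all other data are positive integers. Unless stated otherwise, they are written in binary.

### 3.2 Mathematical formulation

The uncertainty set $\mathcal U$ consists of the *routings* $f=(f^{a,p})\ge0$ satisfying

$$\sum_{p\in\mathcal P^a}f^{a,p}\le F^a\quad(a\in\mathcal A),\qquad \sum_{a\in\mathcal A}\ \sum_{p\in\mathcal P^a:\,l\in p}f^{a,p}\le b_l\quad(l\in\mathcal L).$$

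Let $|f|$ be the total flow of $f$, and let $\mathcal N(f)$ be the set of nodes of $\mathcal N'$ lying on a path with positive flow. A *placement* $x$ installs $x_n^v$ VNFs of type $v$ at node $n\in\mathcal N'$. Its filtering capacity at $n$ is $y_n=\sum_v\phi^vx_n^v$, and we write $y(S)=\sum_{n\in S}y_n$. The placement *uses* $n$ if $y_n>0$. Problem RVNFD is

$$
\begin{aligned}
Z^*=\min\ &\sum_{n\in\mathcal N'}\sum_vK^vx_n^v &&&(1)\\
&\sum_vk^{rv}x_n^v\le Cap_n^r&&\forall n,\ \forall r&(2)\\
&y(\mathcal N(f))\ge|f|&&\forall f\in\mathcal U&(3)\\
&x_n^v\in\mathbb Z_{\ge0}&&\forall n,\ \forall v.&(4)
\end{aligned}
$$

The decision version asks whether $Z^*\le Z$ for a given integer $Z$.

### 3.3 Small illustrative example

Let $\mu\ge2$. Take $2\mu$ leaves, a hub and the target, so that $N=2\mu+2$. Each leaf is the source of a unit attack and has a unit link to the hub. The link from the hub to $t$ has bandwidth $2\mu$. There is one VNF type, with cost $1$ and filtering capacity $\mu$, and each node can host one VNF.

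Equipping the hub and any $\mu$ leaves is feasible. Indeed, the hub handles every routing with $|f|\le\mu$, and any other routing uses more than $\mu$ leaves, one of which is equipped. Conversely, if the hub is not equipped, all $2\mu$ leaves must be. If the hub and fewer than $\mu$ leaves are equipped, then $\mu+1$ other leaves can overload the hub. Hence $Z^*=\mu+1$.

### 3.4 Discussion on the filtering constraints

For $S\subseteq\mathcal N'$, define

$$g(S)=\max\{|f|:f\in\mathcal U,\ \mathcal N(f)\subseteq S\}.$$

The *auxiliary network of $S$* is obtained from $\mathcal G[S\cup\{t\}]$ by adding a supersource, with an arc of capacity $F^a$ to $s^a$ for every attack whose source lies in $S$. All attacks have the same target, so $g(S)$ is the maximum flow value in this network. The function $g$ is therefore computable in polynomial time. It is also nondecreasing.

**Lemma 1.** *A placement satisfies (3) if and only if $y(S)\ge g(S)$ for all $S\subseteq\mathcal N'$.*

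*Proof.* If (3) holds and $f$ attains $g(S)$, then $y(S)\ge y(\mathcal N(f))\ge|f|=g(S)$. Conversely, the stated inequalities give $y(\mathcal N(f))\ge g(\mathcal N(f))\ge|f|$ for every $f\in\mathcal U$. □

We call $S$ *violated* if $y(S)<g(S)$. Since maximum flows may be chosen integral, nothing changes if $\mathcal U$ is replaced by the finite set of its integral routings.

Let $D=\sum_aF^a$. Replacing each $x_n^v$ by $\min(x_n^v,D)$ preserves feasibility, because any modified node still has $y_n\ge D\ge g(S)$ for all $S$. We may thus restrict attention to *admissible* placements, namely those satisfying (2), (4) and $x_n^v\le D$ for all $n,v$.

### 3.5 Complexity analysis

#### 3.5.1 A network that encodes a formula

Let $\psi$ be a CNF formula with $\nu$ variables and $q\ge1$ clauses, and let $\lambda_1,\dots,\lambda_m$ be literals on these variables, with $m\ge1$. A set $I\subseteq\{1,\dots,m\}$ is *blocking* if $\psi\wedge\bigwedge_{i\in I}\lambda_i$ is unsatisfiable. Given positive integers $M$ and $W$, put

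$$C=q+m,\qquad \phi=WC-1,\qquad B=2\nu\phi+C(\phi+W).$$

Note that $\phi\ge W$, since $C\ge2$. Besides a source $s$ and the target $t$, the network has the following nodes:

- a *literal node* for each of the $2\nu$ literals;
- a *variable node* for each variable;
- a *clause node* for each clause of $\psi$ and for each unit clause $(\lambda_i)$, hence $C$ clause nodes in all;
- disjoint sets $E_1,\dots,E_m$, each consisting of $M$ *bypass nodes*.

The links are listed in Table 1.

| From | To | Bandwidth |
|---|---|---|
| $s$ | each literal node and each bypass node | $B$ |
| a literal node | its variable node and each clause node containing it | $B$ |
| a node of $E_i$ | the clause node of $(\lambda_i)$ | $B$ |
| $s$ | each variable node and each clause node | $\phi$ |
| a variable node | $t$ | $2\phi$ |
| a clause node | $t$ | $\phi+W$ |

*Table 1: Links of the network encoding $\psi$.*

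There is one attack, with source $s$ and volume $B$. The network is acyclic, and its paths have at most three links. Let $H$ be the set of nodes other than $t$ and the bypass nodes, so that $|H|=1+3\nu+C$.

Suppose that one VNF of capacity $\phi$ is placed at each node of a set $X\subseteq\mathcal N'$. Define

$$\Delta_X(S)=g(S)-\phi\,|X\cap S|,\qquad I(X)=\{i:E_i\subseteq X\}.$$

The construction works as follows. The direct link from $s$ to a variable or clause node compensates the attacker for the VNF at that node. Each variable node also compensates for one of its two literals. To overcome the VNF at $s$, the attacker must collect $W$ further units at every clause node.

**Lemma 2.**

*(a) If $I(X)$ is not blocking, then $\Delta_X(S)\ge1$ for some $S$.*

*(b) If $X\supseteq H$ and $I(X)$ is blocking, then $\Delta_X(S)\le1-W$ for every $S$ containing $s$.*

*Proof.* Let $s\in S$. Call a variable or clause node of $S$ *fed* if it has a literal or bypass predecessor in $S$. Let $\pi$ be the number of variable and clause nodes in $S$. Let $\alpha$ and $\gamma$ be the numbers of fed variable nodes and fed clause nodes.

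A node that is not fed can send at most $\phi$ to $t$. A fed variable node can send at most $2\phi$, and a fed clause node at most $\phi+W$. These bounds sum to at most $B$. They are therefore attained simultaneously by saturating the direct links from $s$ and sending the remainder through the feeding predecessors. Thus $g(S)=\phi\pi+\phi\alpha+W\gamma$. For $X\supseteq H$, this gives

$$\Delta_X(S)=W\gamma-\phi(1+\beta),\tag{5}$$

where

$$\beta=\big(\#\{\text{literal nodes in }S\}-\alpha\big)+\#\{\text{bypass nodes in }S\cap X\}.$$

Both terms of $\beta$ are nonnegative, because each fed variable node has one of its own literals in $S$.

(a) Take an assignment satisfying $\psi$ and every $\lambda_i$ with $i\in I(X)$. Let $S$ consist of $s$, all variable and clause nodes, the true literals, and one node of $E_i\setminus X$ for each $i\notin I(X)$. With respect to $X\cup H$, we have $\gamma=C$ and $\beta=0$. Hence $\Delta_X(S)\ge\Delta_{X\cup H}(S)=WC-\phi=1$.

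(b) If $\gamma\le C-1$, then (5) gives $\Delta_X(S)\le W(C-1)-\phi=1-W$. If $\beta\ge1$, it gives $\Delta_X(S)\le WC-2\phi=1-\phi\le1-W$.

Suppose finally that $\gamma=C$ and $\beta=0$. Then $S$ contains no two complementary literals and no bypass node of $X$. All clause nodes are fed, so the literals in $S$ satisfy every clause of $\psi$ and include $\lambda_i$ for each $i\in I(X)$. This is impossible, since $I(X)$ is blocking. □

#### 3.5.2 Exact solution

We reduce from the following problem, $\mathrm{QSAT}_2$, which is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Given a CNF formula on variables $z=(z_1,\dots,z_d)$ and $w$, decide whether some assignment of $z$ makes it unsatisfiable.

**Proposition 1.** *The decision version of RVNFD belongs to $\Sigma_2^p$. It is $\Sigma_2^p$-hard with one VNF type, no constraints (2), and unary data.*

*Proof.* By Lemma 1, $Z^*\le Z$ if and only if there is an admissible placement of cost at most $Z$ such that $y(S)\ge g(S)$ for all $S$. This proves membership.

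Let $\psi(z,w)$ be an instance of $\mathrm{QSAT}_2$. Apply the construction with $m=2d$, $\lambda_{2j-1}=z_j$, $\lambda_{2j}=\neg z_j$, $M=1$ and

$$W=|H|+2\nu+3d+1.$$

This choice is possible because $|H|$ does not depend on $W$. Write $E_i=\{e_i\}$. The only VNF type has capacity $\phi$ and cost $1$. Add to the network:

- a unit attack at each node of $H\setminus\{s\}$ and at each $e_{2j-1}$;
- a unit link to $t$ from $s$ and from each literal node;
- unit links $e_{2j-1}\to e_{2j}$ and $e_{2j}\to t$ for each $j$.

All numbers are polynomially bounded. Let $g'$ be the flow function of the enlarged instance. We have made $W-1$ additions, each contributing at most one unit arc to an auxiliary network. Hence

$$g(S)\le g'(S)\le g(S)+W-1\qquad\text{for all }S.\tag{6}$$

We claim that $Z^*\le|H|+d$ if and only if $\psi$ is a yes-instance.

The singletons of $H$ and the $d$ pairs $\{e_{2j-1},e_{2j}\}$ are disjoint sets on which $g'$ is positive. Each of them must therefore receive a VNF. So a feasible placement of cost at most $|H|+d$ puts exactly one VNF at each node of a set $X$ consisting of $H$ and one node of each pair. The set $I(X)$ describes an assignment of $z$. By Lemma 2(a) and (6), it is blocking, and $\psi$ is a yes-instance.

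Conversely, an assignment of $z$ that makes $\psi$ unsatisfiable gives such a set $X$ with $I(X)$ blocking. We check that no set $S$ is violated.

- If $s\in S$, then Lemma 2(b) and (6) give $g'(S)\le\phi|X\cap S|$.
- If $s\notin S$ and $S$ meets $X$, then $g(S)=0$, so $g'(S)\le W-1\le\phi|X\cap S|$.
- If $S$ misses $X$, it consists of bypass nodes, at most one from each pair. A source $e_{2j-1}\in S$ then has no successor in $S\cup\{t\}$, so $g'(S)=0$. □

The decision version of mixed-integer linear programming belongs to NP. Consequently, RVNFD has no mixed-integer linear reformulation constructible in polynomial time, unless $\mathrm{NP}=\Sigma_2^p$.

#### 3.5.3 Approximate solution

We say that approximation within $\rho(N)$ is $\Sigma_2^p$-hard if $\mathrm{QSAT}_2$ reduces in polynomial time to distinguishing $Z^*\le Z$ from $Z^*>\rho(N)Z$. An oracle algorithm with ratio $\rho$ would then give $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$, and the polynomial hierarchy would collapse.

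Let $\tau$ be the minimum size of a blocking set, and let $\ell=\nu+q+m$. The next lemma is a form of the gap theorem of Umans (1999) and Ta-Shma et al. (2007). The Appendix derives this exact form.

**Lemma 3.** *Fix $\delta\in(0,1)$. From an instance of $\mathrm{QSAT}_2$, one can compute in polynomial time a CNF formula $\psi$, literals $\lambda_1,\dots,\lambda_m$ and an integer $\kappa\ge1$ such that $\{1,\dots,m\}$ is blocking, $\tau\le\kappa$ for a yes-instance, and $\tau\ge\kappa\ell^{1-\delta}$ for a no-instance. Moreover, $\ell$ may be taken larger than any fixed constant.*

**Proposition 2.** *Fix $\varepsilon\in(0,1/2)$. Under the restrictions listed at the end of Theorem 1:*

*(a) with one VNF type, approximation within $N^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard;*

*(b) with two VNF types, approximation within $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard;*

*(c) with one VNF type, a polynomial-time approximation within $N^{1-\varepsilon}$ implies $\mathrm P=\mathrm{NP}$.*

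*Proof.* We use the network of Section 3.5.1 with $W=1$. In all three cases, every VNF will have capacity $\phi$ and each node will have room for one VNF. Since $g(S)=0$ when $s\notin S$, Lemmas 1 and 2 give two facts. If the equipped set $X$ is feasible, then $I(X)$ is blocking. If $I$ is blocking, then $H\cup\bigcup_{i\in I}E_i$ is feasible. In particular, the instance is feasible whenever $\{1,\dots,m\}$ is blocking.

With one type, of unit cost and unit consumption, and with $Cap_n=1$ at all nodes, these facts yield

$$M\tau\le Z^*\le M\tau+|H|.\tag{7}$$

(a) Apply Lemma 3 with $\delta=\varepsilon$, and take $M=|H|$ and $Z=2|H|\kappa$. By (7), $Z^*\le Z$ for a yes-instance and $Z^*\ge Z\ell^{1-\varepsilon}/2$ for a no-instance. Since $|H|\le3\ell$, we have $N=|H|(m+1)+1\le4\ell^2$. For large $\ell$, it follows that

$$N^{1/2-\varepsilon}\le2\ell^{1-2\varepsilon}<\ell^{1-\varepsilon}/2.$$

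(b) Apply Lemma 3 with $\delta=\varepsilon/2$, and take $M=1$. Type 1 costs $1$ and consumes $3$ units of the resource. Type 2 costs $|H|$ and consumes $2$ units. The nodes of $H$ offer $3$ units and the bypass nodes offer $2$. Thus each node has room for one VNF, which must be of type 2 at a bypass node. Hence

$$|H|\tau\le Z^*\le|H|\tau+|H|.$$

With $Z=2|H|\kappa$, the gap is at least $\ell^{1-\varepsilon/2}/2$. Since $N=|H|+m+1\le4\ell$, this exceeds $N^{1-\varepsilon}$ for large $\ell$.

(c) Let $\chi$ be any CNF formula and let $z_0$ be a new variable. Take $\psi=\chi\wedge(\neg z_0)$, $m=1$ and $\lambda_1=z_0$. Then $\tau=0$ if $\chi$ is unsatisfiable, and $\tau=1$ otherwise. Choose $M=|H|^{\lceil2/\varepsilon\rceil}$. By (7), $Z^*\le|H|$ in the first case and $Z^*\ge M$ in the second. Since $N\le3M$, we have $M/|H|\ge M^{1-\varepsilon/2}>N^{1-\varepsilon}$ for all large formulas. The approximation algorithm would therefore decide satisfiability. □

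## 4 Solution approach

We first show that adding one routing at a time can converge very slowly. We then introduce another kind of certificate of infeasibility and build an algorithm on it.

### 4.1 Limits of the adversarial approach

The exact method of Gicquel et al. (2022) solves (1)–(4) with $\mathcal U$ replaced by a finite subset $\mathcal U_R$, initially empty. As long as the resulting placement is infeasible, it adds one violated routing to $\mathcal U_R$.

**Proposition 3.** *For the tree of Section 3.3 and any integer $j\ge1$, the restricted problem has value at most $j+1$ whenever $|\mathcal U_R|\le2^j$. The method thus needs more than $2^{N/2-2}$ iterations, however the routings are chosen.*

*Proof.* Equip the hub. Each routing of $\mathcal U_R$ that is still violated uses more than half of the leaves, and equipping any one of them satisfies its constraint. By averaging, some leaf is used by more than half of these routings. Equip it and repeat. After at most $j$ steps, no violated routing remains in $\mathcal U_R$.

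The method can stop only when the restricted value equals $Z^*=\mu+1$. This requires $|\mathcal U_R|>2^{\mu-1}=2^{N/2-2}$. □

### 4.2 Short certificates of infeasibility

A set $T\subseteq\mathcal N'$ *refutes* a placement $x$ if, for some $\theta\ge0$, the set

$$T\cup\{n\in\mathcal N':y_n\le\theta\}$$

is violated by $x$. It suffices to try $\theta=0$ and the values $y_n$, so this property can be tested by at most $N$ maximum flow computations. A feasible placement is never refuted. The point of the definition is that the violated set adapts to $x$, so that $T$ itself can be small.

The *merge* $\bar x$ of admissible placements $x^1,\dots,x^h$ is defined node by node. At node $n$, it copies the VNFs of a placement whose filtering capacity at $n$ is largest. Constraints (2) concern one node at a time, so $\bar x$ is admissible. Its cost is at most the sum of the $h$ costs, and $\bar y_n=\max_iy_n^i$.

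**Lemma 4.** *Suppose that each of $x^1,\dots,x^h$ uses at most $k$ nodes, where $k\ge1$, and that their merge violates $S$. Let $T$ consist of $\min(k,|S|)$ nodes of $S$ with the largest values $\bar y_n$. Then $T$ refutes every $x^i$.*

*Proof.* Fix $i$ and write $y=y^i$. It is enough to find $\theta\ge0$ such that $S'=T\cup\{n:y_n\le\theta\}$ contains $S$ and satisfies $y(S')\le\bar y(S)$. Indeed, we then have

$$y(S')\le\bar y(S)<g(S)\le g(S').$$

If $|S|\le k$, then $T=S$, and $\theta=0$ has both properties.

Otherwise $|T|=k$, and we take $\theta=\min_{n\in T}\bar y_n$. Every $n\in S\setminus T$ satisfies $y_n\le\bar y_n\le\theta$, so $S'\supseteq S$. Let $Y$ be the set of nodes used by $x^i$. Since $|Y|\le|T|$, we have $|Y\setminus T|\le|T\setminus Y|$. Therefore

$$y(S')\le\bar y(T\cap Y)+\theta\,|Y\setminus T|\le\bar y(T\cap Y)+\bar y(T\setminus Y)=\bar y(T)\le\bar y(S).\qquad\square$$

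The size of $T$ does not depend on the number $h$ of merged placements. This is what permits the union bound in the next proof.

### 4.3 An adversarial approach with sampling

Fix an integer constant $c\ge1$. Given integers $k\ge1$ and $Z\ge0$ and a list $\mathcal T$ of node sets, let $\mathcal X(\mathcal T)$ be the set of admissible placements that cost at most $Z$, use at most $k$ nodes, and are refuted by no member of $\mathcal T$. Membership in $\mathcal X(\mathcal T)$ can be tested in polynomial time.

We use the following theorem of Bellare et al. (2000). For any NP relation and any input having a witness, an exactly uniform witness can be generated in expected polynomial time with an NP oracle.

> **Algorithm 1** (input: $k$ and $Z$)
>
> Set $\mathcal T=\emptyset$ and $h=\lceil k/c\rceil$. Repeat the following steps.
>
> 1. If $\mathcal X(\mathcal T)$ is empty, return "none".
> 2. Draw $h$ independent uniform elements of $\mathcal X(\mathcal T)$ and form their merge $\bar x$.
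> 3. Use the oracle to look for a set $S$ violated by $\bar x$. If there is none, return $\bar x$.
> 4. Add to $\mathcal T$ the set $T$ given by Lemma 4.

**Proposition 4.** *For any fixed $c$, with any number of VNF types and resources, an oracle algorithm either reports correctly that the instance is infeasible or returns a feasible placement of cost at most $\lceil\sigma/c\rceil Z^*$. Here $\sigma$ is the number of nodes used by an optimal placement.*

*Proof.* A placement returned by Algorithm 1 is feasible and costs at most $hZ$. Feasible placements are never refuted. Hence the answer "none" implies that no admissible feasible placement of cost at most $Z$ uses at most $k$ nodes.

We now bound the running time. At the start of an iteration, call a set of at most $k$ nodes *weak* if it refutes less than a fraction $N^{-2c}$ of $\mathcal X(\mathcal T)$. There are at most $N^k$ subsets of $\mathcal N'$ of size at most $k$. The probability that some weak set refutes all $h$ samples is thus at most

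$$N^kN^{-2ch}\le N^{-k}\le\tfrac12.$$

By Lemma 4, the set added in Step 4 refutes all the samples. So, whatever happened before, with probability at least $1/2$ the iteration either ends the algorithm or multiplies $|\mathcal X(\mathcal T)|$ by at most $1-N^{-2c}$.

Initially, $|\mathcal X(\emptyset)|\le(D+1)^{NV}$. At most $O(N^{2c+1}V\log(D+1))$ such successful iterations can therefore occur. The total number of iterations is stochastically dominated by a sum of that many independent geometric variables of mean $2$, so each of its moments is polynomially bounded. An iteration takes expected time polynomial in the input size and in $|\mathcal T|$. Algorithm 1 thus runs in expected polynomial time.

It remains to choose $k$ and $Z$. Every admissible placement costs at most $Z_{\max}=ND\sum_vK^v$. For each $k=1,\dots,N-1$, run Algorithm 1 with $Z=Z_{\max}$, and discard $k$ if the answer is "none". Otherwise, perform a bisection starting from $Z^-=-1$ and $Z^+=Z_{\max}$. An integer midpoint replaces $Z^-$ if its run answers "none", and replaces $Z^+$ if its run returns a placement. Stop when $Z^+=Z^-+1$. Finally, output the cheapest placement found, or report infeasibility if none was found.

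Suppose that the instance is feasible, and consider $k=\sigma$. No run with $Z\ge Z^*$ answers "none", so $k$ is not discarded and $Z^-<Z^*$ throughout. At the end, $Z^+\le Z^*$. The placement obtained for $Z^+$ costs at most $\lceil\sigma/c\rceil Z^*$. □

### 4.4 The case of a single VNF type

With one type, we omit the superscript $v$. Sampling is effective when $\sigma$ is small, and rounding is effective when $\sigma$ is large.

**Proposition 5.** *Suppose that there is one VNF type.*

*(a) For every fixed $\varepsilon>0$, an oracle algorithm achieves the ratio $1+\varepsilon\sqrt N$.*

*(b) On feasible instances, a polynomial-time algorithm achieves the ratio $N$.*

*(c) Without constraints (2), a polynomial-time algorithm achieves the ratio $1+\sqrt N$.*

*Proof.* Let $u_n$ be the largest integer at most $D$ such that node $n$ can host $u_n$ VNFs. Let $Q=\lceil g(\mathcal N')/\phi\rceil\ge1$. Lemma 1 gives $Z^*\ge KQ$.

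(a) Proposition 4 detects infeasibility, so assume that the instance is feasible. Consider the linear relaxation

$$\min\Big\{K\sum_nx_n:\ 0\le x\le u,\ \ \phi\sum_{n\in S}x_n\ge g(S)\ \text{ for all }S\subseteq\mathcal N'\Big\}.$$

Its inequalities have polynomial encoding length and can be separated with an NP oracle. By the polynomial equivalence of separation and optimization for rational polytopes (Grötschel et al., 1988), it can be solved in polynomial time with this oracle.

Round an optimal solution upwards. As $u$ is integral, the result is feasible, and it costs at most $Z^*+KN$. Since $Z^*\ge K\sigma$, its ratio is at most $1+N/\sigma$. The cheaper of this placement and that of Proposition 4 has ratio at most

$$1+\min(\sigma/c,\ N/\sigma)\le1+\sqrt{N/c}.$$

It suffices to take $c=\lceil\varepsilon^{-2}\rceil$.

(b) If the instance is feasible, so is the placement $u$. Put $x_n=\min(u_n,Q)$. A set containing a node with $x_n=Q$ is not violated, and on any other set $x$ agrees with $u$. Hence $x$ is feasible. It costs at most $NKQ\le NZ^*$.

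(c) We build two placements. The first follows Kalai and Zemel (1982). Take a minimum cut in the auxiliary network of $\mathcal N'$. Assign each link of the cut to its tail, and each cut arc leaving the supersource to its head. Let $\omega_n$ be the total capacity assigned to $n$, so that $\omega(\mathcal N')=g(\mathcal N')$. For any $S$, the cut arcs that lie in the auxiliary network of $S$ separate its supersource from $t$, and they are assigned to nodes of $S$. Thus $\omega(S)\ge g(S)$. The placement $x_n=\lceil\omega_n/\phi\rceil$ is feasible and costs at most $K(Q+N)\le(1+N/Q)Z^*$.

For the second placement, compute a smallest set $Y\subseteq\mathcal N'$ meeting every path from a source to $t$. This is a minimum vertex cut problem. Installing $Q$ VNFs at each node of $Y$ is feasible. Every feasible placement uses a node of each such path, so $Z^*\ge K|Y|$, and the second placement costs at most $QZ^*$.

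The better of the two has ratio at most $\min(1+N/Q,\ Q)\le1+\sqrt N$. □

### 4.5 Summary of the results

Part 1 of Theorem 1 is Proposition 1. Parts 2–4 follow from the propositions listed in Table 2, where Proposition 4 is applied with $c=\lceil1/\varepsilon\rceil$.

| Setting | Ratio attained | Ratio excluded | Assumption for the exclusion |
|---|---|---|---|
| One type, oracle algorithms | $1+\varepsilon\sqrt N$ (Prop. 5a) | $N^{1/2-\varepsilon}$ (Prop. 2a) | $\Sigma_2^p\ne\Pi_2^p$ |
| Two or more types, oracle algorithms | $1+\varepsilon N$ (Prop. 4) | $N^{1-\varepsilon}$ (Prop. 2b) | $\Sigma_2^p\ne\Pi_2^p$ |
| One type, polynomial time, feasible instances | $N$ (Prop. 5b) | $N^{1-\varepsilon}$ (Prop. 2c) | $\mathrm P\ne\mathrm{NP}$ |

*Table 2: Approximability of RVNFD with limited computing resources.*

## 5 Conclusion

Robust VNF deployment is complete for the second level of the polynomial hierarchy. Unless this hierarchy collapses, the best approximation exponent attainable with polynomially many calls to an integer programming solver is $1/2$ for one VNF type and $1$ for several types. These are worst-case statements, and they are compatible with the short computation times that Gicquel et al. (2022) report on real topologies. Algorithm 1 serves to locate the threshold, and we have not tested it numerically.

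Three questions remain open. The first is whether the square-root ratio can be reached deterministically with an NP oracle. The second is the approximability of one VNF type with unlimited resources, where Propositions 1 and 5(c) leave a wide gap. The third is the complexity on planar networks and on networks of small treewidth.

## Appendix: Proof of Lemma 3

The argument is the prefix encoding of Umans (1999). In place of the dispersers of Ta-Shma et al. (2007), we use the following consequence of the expander construction of Guruswami et al. (2009).

*Fix $\eta>0$. For all positive integers $J$ and $L$ with $2J\le L$, there is a bipartite graph with $L$ left vertices, left degree $\Lambda\le(\log L)^{O(1)}$ and at most $\Lambda^2(2J)^{1+\eta}$ right vertices, in which any $2J$ left vertices have at least $J$ neighbors. The neighbors of a left vertex can be computed in time $(\log L)^{O(1)}$. The implied constants depend only on $\eta$.*

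Let $\chi(z,w)$ be an instance of $\mathrm{QSAT}_2$. By adding dummy variables, we may assume that $z$ and $w$ have $d$ bits each, that $\chi$ has length at most $d$, and that $d$ is as large as needed. Put $\eta=\delta/3$ and $J=d^j$, where the constant integer $j$ is chosen below.

Apply the cited result with the nonempty binary strings of length at most $d$ as left vertices. Number the right vertices $1,\dots,m$, and note that $m\ge J$. A set $U$ of right vertices *covers* a string if it contains all the neighbors of that string. It *encodes* $z\in\{0,1\}^d$ if it covers every nonempty prefix of $z$. If $|U|<J$, then $U$ covers fewer than $2J$ strings.

Consider the following test. Its input consists of the characteristic vector $(\lambda_1,\dots,\lambda_m)$ of a set $U$ and of strings $w^1,\dots,w^{2J}\in\{0,1\}^d$. It rejects if $|U|\ge J$. Otherwise, it lists in lexicographic order the strings $z^1,z^2,\dots$ encoded by $U$, and accepts if and only if $\chi(z^i,w^i)$ is true for each of them.

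The list is built one prefix length at a time. Fewer than $2J$ prefixes survive at each length, and the neighbors of all their one-bit extensions can be looked up in $U$ together by sorting. A multitape Turing machine thus performs the test in time $J^{1+\eta}d^{O(1)}$. The exponent of $d$ is independent of $j$, since $\log J\le d$.

A multitape computation of length $\Theta$ can be converted in polynomial time into a circuit of size $O(\Theta\log\Theta)$ (Pippenger and Fischer, 1979). Introducing one variable per gate gives a CNF formula $\psi$ which, for fixed $U$, is satisfiable exactly when some choice of the $w^i$ is accepted.

Put $\kappa=d\Lambda$. For a constant $e$ depending only on $\eta$, we have $\kappa\le d^e$ and $J\le\ell\le J^{1+\eta}d^e$. Choosing $j=\lceil e/\eta\rceil$ gives $\kappa\le J^\eta$ and $\ell\le J^{1+2\eta}$. Hence

$$J/\kappa\ge J^{1-\eta}\ge\ell^{(1-\eta)/(1+2\eta)}\ge\ell^{1-\delta}.$$

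The set $\{1,\dots,m\}$ is blocking, because $m\ge J$.

For a yes-instance, take $z$ such that $\chi(z,\cdot)$ is unsatisfiable, and let $I$ be the set of neighbors of its nonempty prefixes. Every $U\supseteq I$ encodes $z$ and is therefore rejected for all choices of the $w^i$. Thus $\tau\le|I|\le\kappa$.

For a no-instance, let $|I|<J$ and take $U=I$. Each encoded string $z^i$ has a satisfying $w^i$, so $I$ is not blocking. Thus $\tau\ge J\ge\kappa\ell^{1-\delta}$. □

## References

Bellare, M., Goldreich, O., and Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2):510–526.

Bshouty, N. H., Cleve, R., Gavaldà, R., Kannan, S., and Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433.

Cai, J.-Y. (2007). $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences*, 73(1):25–35.

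Dick, K. and Umans, C. (2009). Improved inapproximability factors for some $\Sigma_2^p$ minimization problems. *Electronic Colloquium on Computational Complexity*, TR09-107.

Fang, Q., Zhu, S., Cai, M., and Deng, X. (2002). On computational complexity of membership test in flow games and linear production games. *International Journal of Game Theory*, 31(1):39–45.

Gangam, R. R., Garg, N., Shahkar, P., and Vazirani, V. V. (2024). Equitable core imputations for max-flow, MST and $b$-matching games. arXiv:2403.06037.

Gicquel, C., Vanier, S., and Papadimitriou, A. (2022). Optimal deployment of virtual network functions for securing telecommunication networks against distributed denial of service attacks: a robust optimization approach. *Computers & Operations Research*, 146:105890.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

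Grüne, C., Johannes, B., Orlin, J. B., and Wulf, L. (2026). Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), Article 20.

Haddad-Vanier, S., Gicquel, C., Boukhatem, L., Lazri, K., and Chaignon, P. (2019). Virtual network functions placement for defense against distributed denial of service attacks. In *International Conference on Operations Research and Enterprise Systems (ICORES)*.

Kalai, E. and Zemel, E. (1982). Totally balanced games and games of flow. *Mathematics of Operations Research*, 7(3):476–478.

Pippenger, N. and Fischer, M. J. (1979). Relations among complexity measures. *Journal of the ACM*, 26(2):361–381.

Poss, M., Kurtz, J., Goerigk, M., and Henke, D. (2026). The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

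Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22.

Ta-Shma, A., Umans, C., and Zuckerman, D. (2007). Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *40th IEEE Symposium on Foundations of Computer Science*, pages 465–474.

Umans, C. (2006). Optimization problems in the polynomial-time hierarchy. In *Theory and Applications of Models of Computation (TAMC)*. Springer.

Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33.
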